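\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\supp}{supp}
\newcommand{\vol}{\operatorname{vol}_g}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Riemannian Centerpoint Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rusciano proved that an absolutely continuous probability measure on an $n$-dimensional Hadamard manifold admits a point at which no open halfspace carries more than $\frac{n}{n+1}$ of the mass. We give a half-page proof of this from the theorems of Carath\'eodory and Brouwer. It does not use the Euclidean centerpoint theorem, involves no approximation of the measure, and applies as written to every Borel probability measure. We also prove the other two parts of Rusciano's theorem: the point lies in any convex set containing the support, and the constant is sharp for uniform measures on compact convex sets.
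\end{abstract}

\section{Overview}

\subsection{Introduction}

A number of optimization problems that are not convex in the usual sense become convex along the geodesics of a Hadamard manifold, that is, a complete simply connected manifold of non-positive sectional curvature. Convergence rates for first order methods in this setting were obtained in \cite{ZS}, and one would like to have cutting plane methods as well. Such a method queries a subgradient and discards a halfspace based at the query point. To make steady progress it needs a centerpoint, where every possible cut discards a definite fraction of the remaining mass. In Euclidean space these points are supplied by a theorem of Rado \cite{Rado} and Gr\"unbaum \cite{G}.

\begin{theorem}\label{thm:classic}
For each Borel probability measure on $\R^n$ there is a point $c$ such that every closed halfspace containing $c$ has mass at least $\frac{1}{n+1}$.
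\end{theorem}

The usual proof goes through Helly's theorem. It does not carry over to Hadamard manifolds, whose halfspaces need not be convex. Rusciano \cite[Theorem 2]{R} showed that the conclusion survives nonetheless, and our purpose is to give a simpler proof of his theorem. We state it now and define its terms in Section \ref{sec:defs}.

\begin{theorem}\label{thm:main}
Let $\mu$ be a Borel probability measure on a Hadamard manifold $M$ of dimension $n\geq 1$.
\begin{enumerate}
\item[(i)] The measure $\mu$ has a $\frac{1}{n+1}$-centerpoint.
\item[(ii)] Let $S$ be a convex set containing $\supp\mu$. If $\mu$ is absolutely continuous with respect to the Riemannian volume, or if $S$ is closed, then every $\frac{1}{n+1}$-centerpoint lies in $S$.
\item[(iii)] In no dimension can the constant $\frac{1}{n+1}$ in (i) be increased, even if $\mu$ is required to be the uniform measure on a compact convex set.
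\end{enumerate}
\end{theorem}

In \cite{R}, absolute continuity is assumed throughout. The proof there applies Theorem \ref{thm:classic} in each tangent space, selects the approximate Euclidean centerpoint nearest the origin, projects its image onto a ball, and applies Brouwer's theorem to the resulting map. Most of the effort goes into showing that this map is continuous, which requires Hausdorff continuity of the sets of approximate centerpoints. Three limiting arguments then remove an error parameter, a connectedness assumption and a compactness assumption. We know of no other proof in the literature. The recent centerpoint theorem for horospherical depth \cite[Theorem 5.4]{JCM}, which allows general measures, is deduced from Rusciano's by heat kernel smoothing.

We keep Brouwer's theorem and drop the other steps. The idea is to work with the vectors that prevent a point from being a centerpoint. These form an open set, so a partition of unity patches them together, and no continuity estimate is needed. Theorem \ref{thm:classic} becomes a special case rather than an ingredient.

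This mechanism has precedents. The closest we know is in voting theory. Greenberg \cite{Gr} found the threshold $\frac{n}{n+1}$ for majority equilibria on $n$-dimensional compact convex sets. Schofield \cite{S} obtained local equilibria in two steps: a dimension bound excludes local cycles, and the absence of local cycles forces an equilibrium. Lemma \ref{lem:heavy}(b) and Proposition \ref{prop:exist} follow the same pattern. In statistics, Mizera \cite{M} proved lower bounds on depth by degree theory for set-valued vector fields. Proofs of Theorem \ref{thm:classic} by Brouwer's theorem are also known; see \cite[Section 7]{DGMM}. We use none of these results. Our contribution is to show that such an argument gives the Riemannian theorem directly.

\subsection{Definitions and Notation}\label{sec:defs}

Throughout, $(M,g)$ is a Hadamard manifold of dimension $n$, with inner products $\langle\cdot,\cdot\rangle_x$, distance $d$, open balls $B_g(x,r)$ and volume measure $\vol$. The uniform measure on a set of finite positive volume is the normalized restriction of $\vol$ to that set.

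The existence proof uses two standard geometric facts; see \cite{BGS}. First, by the Cartan--Hadamard theorem, each $\exp_x:T_xM\to M$ is a diffeomorphism. Write $\log_x$ for its inverse. Then $\log_x z$ is smooth in $(x,z)$ and has length $d(x,z)$, and $t\mapsto\exp_x(t\log_x z)$, $0\leq t\leq 1$, is the unique geodesic segment from $x$ to $z$. Second, the law of cosines holds as an inequality: for all $x,y,z\in M$,
\begin{equation}\label{eq:cos}
2\langle \log_x y,\log_x z\rangle_x\;\geq\; d(x,y)^2+d(x,z)^2-d(y,z)^2 .
\end{equation}

The following definitions agree with those of \cite{R}.

\begin{definition}
A set $S\subset M$ is \textbf{convex} if it contains the geodesic segment between any two of its points.
\end{definition}

\begin{definition}
The open \textbf{halfspace} based at $x$ with outer normal $v\in T_xM$ is
\[
H_x(v):=\{z\in M \mid \langle\log_x z,v\rangle_x<0\}.
\]
\end{definition}

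\begin{definition}
A point $c$ is a $\beta$-\textbf{centerpoint} of $\mu$ if $\mu(H_c(v))\leq 1-\beta$ for every $v\in T_cM$.
\end{definition}

We illustrate these notions by proving part (iii) of Theorem \ref{thm:main}. The Klein model \cite[Section 6.1]{Rat} represents hyperbolic space $\mathbb{H}^n$ as the open unit ball $B\subset\R^n$. Geodesics are chords, and the volume density is $(1-|y|^2)^{-(n+1)/2}$. Here and below, $|\cdot|$ and the dot product are Euclidean. Since $\log_c y$ is a positive multiple of $y-c$, each set $\{y\in B\mid (y-c)\cdot u<0\}$ is a halfspace based at $c$.

The example, a truncated simplex, is Rusciano's \cite[Proposition 9]{R}. We verify it by treating all base points at once, which avoids having to locate the best one.

\begin{proposition}\label{prop:sharp}
For each $\beta>\frac{1}{n+1}$ there is a compact convex subset of $\mathbb{H}^n$, of positive volume, whose uniform measure has no $\beta$-centerpoint.
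\end{proposition}

\begin{proof}
Let $T$ be a regular simplex with vertices $u_0,\dots,u_n$ on the unit sphere, so that $\sum_i u_i=0$ and $u_i\cdot u_j<0$ for $i\neq j$. The open cones
\[
C_j:=\{y\in\R^n\mid y\cdot u_i<0\text{ for all } i\neq j\}
\]
are therefore pairwise disjoint, and $u_j\in C_j$. Let $C$ be their union. As $T$ meets the unit sphere only at its vertices, $T\setminus C$ is a compact subset of $B$. Fix $\lambda>1$ such that $\lambda(T\setminus C)=(\lambda T)\setminus C$ is still a compact subset of $B$. This set has finite hyperbolic volume. On the other hand $\vol(\lambda T\cap B)=\infty$, because $\lambda T$ contains a Euclidean neighborhood of $u_0$ and the volume density is not integrable near $u_0$.

For $0<r<1$, let $\mu_r$ be the uniform measure on the compact convex set $\lambda T\cap\{|y|\leq r\}$. By the above, $\mu_r(C)\to1$ as $r\to1$. By symmetry, the $n+1$ cones have equal mass.

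Given any $c\in B$, use $\sum_i u_i=0$ to choose $i$ with $c\cdot u_i\geq0$. The halfspace $\{y\in B\mid (y-c)\cdot u_i<0\}$ contains $C_j\cap B$ for all $j\neq i$, so its mass is at least $\frac{n}{n+1}\mu_r(C)$. This bound does not depend on $c$, and it exceeds $1-\beta$ when $r$ is close to $1$.
\end{proof}

\subsection{Outline and Conclusion}

Two parts of Theorem \ref{thm:main} remain.
\begin{itemize}
\item Section \ref{sec:exist} proves that centerpoints exist, and then completes the proof of the theorem.
\item Appendix \ref{app:sep} proves the separation lemma needed for part (ii). The existence proof does not depend on it.
\end{itemize}

Like the original, our proof rests on a fixed point theorem. It gives the input needed for the bound on subgradient calls in \cite[Section 3]{R}, but it does not give an efficient way to compute a centerpoint.

\section{Existence of Centerpoints}\label{sec:exist}

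We use two classical theorems. Carath\'eodory's theorem says that a point in the convex hull of a set $A\subset\R^n$ is a convex combination of at most $n+1$ points of $A$. Brouwer's theorem says that a continuous map of a closed Euclidean ball into itself has a fixed point.

Fix a Borel probability measure $\mu$ on $M$. Call a vector $v\in T_xM$ \textbf{heavy} if
\[
\mu(H_x(v))>\frac{n}{n+1}.
\]
Thus $x$ is a $\frac{1}{n+1}$-centerpoint exactly when no vector at $x$ is heavy. Fix also a point $o\in M$ and a radius $R>0$ with $\mu(B_g(o,R))>\frac{n}{n+1}$.

\begin{lemma}\label{lem:heavy}
Heavy vectors have the following properties.
\begin{enumerate}
\item[(a)] They form an open subset of $TM$.
\item[(b)] No convex combination of heavy vectors at a point $x$ is zero.
\item[(c)] If $d(o,x)=R$, then the outward vector $-\log_x o$ is heavy.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $(x_k,v_k)\to(x,v)$ in $TM$, then each $z\in H_x(v)$ lies in $H_{x_k}(v_k)$ for all large $k$. Fatou's lemma gives $\liminf_k\mu(H_{x_k}(v_k))\geq\mu(H_x(v))$.

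(b) Otherwise Carath\'eodory's theorem gives a convex combination $\sum_{i=0}^n\lambda_iv_i=0$ of $n+1$ heavy vectors, with repetitions allowed. The complement of each $H_x(v_i)$ has mass less than $\frac{1}{n+1}$, so some point $z$ lies in all $n+1$ halfspaces. Then $0=\sum_i\lambda_i\langle\log_x z,v_i\rangle_x<0$, a contradiction.

(c) For $z\in B_g(o,R)$, inequality \eqref{eq:cos} gives $2\langle\log_x o,\log_x z\rangle_x\geq R^2-d(o,z)^2>0$. Hence $H_x(-\log_x o)$ contains $B_g(o,R)$.
\end{proof}

\begin{proposition}\label{prop:exist}
The closed ball $K$ of radius $R$ about $o$ contains a $\frac{1}{n+1}$-centerpoint of $\mu$.
\end{proposition}

The plan is as follows. If there were a heavy vector at every point, averaging would produce a nowhere vanishing vector field on $K$. Such a field must point straight inward somewhere on the boundary, where the lemma forbids it.

\begin{proof}
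Identify $M$ with $\R^n$ by normal coordinates at $o$, and hence identify each tangent space with $\R^n$. Then $K=\{|x|\leq R\}$. The geodesic from $x$ to $o$ is $t\mapsto(1-t)x$, so $-\log_x o=x$.

Suppose $K$ contains no $\frac{1}{n+1}$-centerpoint. Then the sets
\[
U_v:=\{x\in K\mid v\text{ is heavy at }x\},\qquad v\in\R^n,
\]
cover $K$, and they are open in $K$ by (a). Take a finite subcover $U_{v_1},\dots,U_{v_m}$ and a continuous partition of unity $\varphi_1,\dots,\varphi_m$ subordinate to it. For each $x\in K$,
\[
V(x):=\sum_{i=1}^m\varphi_i(x)\,v_i
\]
is a convex combination of vectors heavy at $x$, so $V(x)\neq0$ by (b). By Brouwer's theorem, the continuous map $x\mapsto -R\,V(x)/|V(x)|$ of $K$ into itself has a fixed point $x$. This point satisfies
\[
|x|=R\qquad\text{and}\qquad |V(x)|\,x+R\,V(x)=0 .
\]
By (c), the vector $x$ is heavy at the point $x$. Dividing the second equation by $|V(x)|+R$ therefore writes $0$ as a convex combination of heavy vectors at $x$, contradicting (b).
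\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is Proposition \ref{prop:exist}, and part (iii) is Proposition \ref{prop:sharp}.

For (ii), let $c\notin S$, and recall that $\supp\mu$ has full measure. If $S$ is closed, Lemma \ref{lem:sep}(a) gives a vector $v$ with $\mu(H_c(v))=1$. For any convex $S$, Lemma \ref{lem:sep}(b) gives a unit vector $v$ with $S\subset H_c(v)\cup\exp_c(v^\perp)$. The hypersurface $\exp_c(v^\perp)$ has volume zero, so if $\mu$ is absolutely continuous we again have $\mu(H_c(v))=1$. In both cases $c$ is not a $\frac{1}{n+1}$-centerpoint.
\end{proof}

\appendix
\section{Riemannian Separation}\label{app:sep}

Part (a) below is the standard nearest point argument; compare \cite[Lemma 15]{R}. Part (b) is needed only because Theorem \ref{thm:main}, like the statement in \cite{R}, allows convex sets that are not closed. Its proof adapts the coning argument from the structure theory of convex sets in \cite[Section 1]{CG}. Besides the facts in Section \ref{sec:defs}, we use the first variation formula: the gradient of $\frac12d(\cdot,x)^2$ at $p$ is $-\log_p x$.

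\begin{lemma}\label{lem:sep}
Let $S\subset M$ be non-empty and convex, and let $x\notin S$.
\begin{enumerate}
\item[(a)] If $S$ is closed, there is a unit vector $v\in T_xM$ with $S\subset H_x(v)$.
\item[(b)] In general, there is a unit vector $v\in T_xM$ with $\langle\log_x z,v\rangle_x\leq0$ for all $z\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Closed balls are compact, so $S$ has a point $p$ nearest to $x$. Let $z\in S$. The segment from $p$ to $z$ stays in $S$, so the first variation formula gives $\langle\log_p x,\log_p z\rangle_p\leq0$. Adding the inequalities \eqref{eq:cos} at the vertices $x$ and $p$ of the triangle $xpz$ gives
\[
\langle\log_x p,\log_x z\rangle_x+\langle\log_p x,\log_p z\rangle_p\;\geq\; d(x,p)^2>0 .
\]
The first term is therefore positive, and we take $v=-\log_x p/d(x,p)$.

(b) The closure $\overline S$ is convex, since segments depend continuously on their endpoints. It suffices to find points $x_k\notin\overline S$ tending to $x$. Indeed, (a) then gives unit vectors $v_k$ with $S\subset H_{x_k}(v_k)$, and the limit $v$ of a convergent subsequence is as required.

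Fix $p\in S$. If $\log_p S$ does not span $T_pM$, then $\overline S$ lies in the image of a hyperplane under $\exp_p$. Its complement is then dense, and we are done.

Otherwise choose $z_1,\dots,z_n\in S$ such that the vectors $\log_p z_i$ form a basis. For $t\in\R^n$ put
\[
q_0=p,\qquad q_i=\exp_{q_{i-1}}\bigl(t_i\log_{q_{i-1}}z_i\bigr)\quad(1\leq i\leq n).
\]
The smooth map $t\mapsto q_n$ sends $[0,1]^n$ into $S$, and its partial derivatives at $0$ are the vectors $\log_p z_i$. By the inverse function theorem, $S$ contains a non-empty open set $W$. For $k\geq1$, the set $\exp_x(-\frac1k\log_x W)$ misses $S$, because otherwise $x$ would lie on a segment between two points of $S$. This set is open, so it also misses $\overline S$. We may thus take $x_k=\exp_x(-\frac1k\log_x w)$ for any fixed $w\in W$.
\end{proof}

\end{document}
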